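# LIKELIHOOD RATIO OF NEURAL NETWORKS WITH ONE REDUNDANT HIDDEN UNIT AND HEAVY-TAILED INPUTS

Claude

*Autonomous unpublished manuscript*

This paper studies how much the likelihood ratio of a tanh network with unrestricted parameters can gain from one redundant hidden unit, under Gaussian or logistic noise. Let the input dimension be $d\ge3$, let $0<p<2$, and take any true network whose $K$ hidden units have pairwise nonparallel weight vectors. A smooth input density with finite $p$th moment is constructed under which the log likelihood ratio is $O_p(1)$ with $K$ units, but at least a universal constant times $(2-p)dK\log n$ with $K+1$ units. For true units with distinct hyperplanes, an upper bound shows that this is optimal up to a universal factor when $(2-p)K\ge1$, and that the dependence on $K$ disappears if the input has finite variance or is scalar. Consequently, for $d\ge3$ and $p<2$, a penalty proportional to $\log n$ that is consistent for all these networks and densities must grow at least quadratically in the number of hidden units.

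*Key words and phrases.* Likelihood ratio, multilayer neural networks, heavy-tailed input, model selection.

## 1. Introduction.

This paper concerns the likelihood ratio (LR) of a multilayer perceptron with $H$ hidden units when the true function needs only $K<H$ of them. The true parameter is then unidentifiable, and the LR need not be bounded in probability. The question is whether its size is controlled by the number $H-K$ of redundant units.

Building on an idea of Hartigan (1985), Fukumizu (2003) proved for scalar input that the LR diverges if $H-K\ge1$, and gave a lower bound $\delta\log n$ if $H-K\ge2$. His only condition on the input density $q$ is $E|\log q|^2<\infty$. The order $\log n$ for least squares appears in Hagiwara, Kuno and Usui (2000), while a single step unit fitted to Gaussian noise gives $\log\log n$ [Hayasaka, Toda, Usui and Hagiwara (1996)]. Upper bounds of order $\log n$ for regression were studied by Fukumizu and Hagiwara (2003). On a suitable compact parameter set, with Gaussian noise and a finite sixth moment of the input, the LR is tight and BIC is consistent [Rynkiewicz (2008)]. In the lower bounds just mentioned, the noise is fitted by the redundant units alone.

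The first result of this paper is that one redundant unit can enable *all the true units* to fit the noise. For input dimension $d\ge3$, any $0<p<2$ and any true network with nonparallel weight vectors, Theorem 1 gives an input density with finite $p$th moment and the following property. The model with $K$ units has a finite, nonsingular Fisher information matrix and a tight LR, whereas the model with $K+1$ units has an LR of at least $c(2-p)dK\log n$, with $c$ universal.

The second result shows how far such a lower bound can go. For true units with distinct hyperplanes and inputs with finite $p$th moment, $p\le2$, Theorem 2 bounds the LR by a universal constant times
$$d\{(H-K)+(2-p)K\}\log n .$$
For scalar input the second term can be dropped without any moment condition. Hence, for $d\ge3$, finite variance is the exact moment threshold for the phenomenon. Below it, no fixed multiple of BIC is always consistent. The necessary penalty has the order of the *sum* of the dimensions of all smaller models. Penalties of this cumulative form are known as sufficient conditions in order estimation [Chambaz, Garivier and Gassiat (2009)].

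## 2. Likelihood ratio with one redundant hidden unit.

### 2.1. Preliminaries.

Let $\mathcal M_H$ be the family of functions
$$\varphi(x;\theta)=b_0+\sum_{j=1}^H b_j\,s(\ell_j(x)),\qquad \ell_j(x)=a_j\cdot x+c_j, \tag{1}$$
where $x\in\mathbb R^d$ and $s=\tanh$. The parameter $\theta$ ranges over all of $\mathbb R^{D_H}$, with $D_H=(d+2)H+1$. The true function $\varphi_0=\varphi(\cdot;\theta_0)$ has $K$ units, whose parameters carry a superscript 0. It is called *nondegenerate* if $a_k^0\ne0$ and $b_k^0\ne0$ for $1\le k\le K$, and the hyperplanes $\{\ell_k^0=0\}$ are distinct.

The sample $(X_i,Y_i)$, $1\le i\le n$, is i.i.d. The input has a Lebesgue density $q$, and the output has conditional density $r(y|\varphi_0(x))$. Throughout, $r(y|u)$ is either the $N(u,1)$ density or the logistic model $e^{uy}/(1+e^u)$, $y\in\{0,1\}$. For a function $\varphi$ and a set $S$ of indices, put $f_i=\varphi(X_i)-\varphi_0(X_i)$ and
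$$L_S(\varphi)=\sum_{i\in S}\log\frac{r(Y_i|\varphi(X_i))}{r(Y_i|\varphi_0(X_i))},\qquad h_S(\varphi)=\sum_{i\in S}\min\{1,f_i^2\}.$$
We write $L_n$ and $h_n$ for the whole sample. The LR is
$$\Lambda_n(H)=\sup_{\varphi\in\mathcal M_H}L_n(\varphi).$$

Both noise models are exponential families, and
$$L_S(\varphi)=\sum_{i\in S}\{\xi_if_i-\Delta_i(f_i)\},\qquad \xi_i=Y_i-E[Y_i|X_i]. \tag{2}$$
Here $\Delta_i(0)=\Delta_i'(0)=0$ and $0<\Delta_i''\le1$. On bounded intervals $\Delta_i''$ is bounded away from zero, uniformly in $i$. Given the inputs, the $\xi_i$ are independent and $Ee^{\lambda\xi_i}\le e^{\lambda^2/2}$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the unnormalized Euclidean inner product and norm of vectors of sample values. Positive constants $c,C$ may change from line to line and never depend on $n$.

Two facts proved in the Appendix will be used repeatedly. First, by Lemma 1, there is $c_0>0$ such that
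$$\sup_{\varphi\in\mathcal M_H}\{L_S(\varphi)+2c_0h_S(\varphi)\}\le4D_H\log|S|+O_p(1) \tag{3}$$
for any nonempty $S$ chosen without using the outputs. Second, put $\varepsilon_n=n^{-1/2}\log n$. For nondegenerate $\varphi_0$, (3) and Lemma 3 give the following.

**(L)** With probability tending to one, every $\varphi\in\mathcal M_H$ with $L_n(\varphi)\ge0$ has, after permutation and sign changes, at least $2K-H$ units whose parameters are within $\varepsilon_n$ of those of different true units. If $H=K$, then also $|\theta-\theta_0|\le C\varepsilon_n$.

### 2.2. Lower bound of the likelihood ratio.

Put
$$J=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad \gamma_p=\frac{2-p}{2+4p}.$$

**THEOREM 1.** *Let $d\ge3$, $0<p<2$ and $0<\gamma<\gamma_p$. Let $\varphi_0$ be nondegenerate with $K\ge1$ units, and assume that $a_1^0,\dots,a_K^0$ are pairwise nonparallel. Then there is a $C^\infty$ input density $q$, with $E|X|^p<\infty$ and $E|\log q(X)|^2<\infty$, such that*:

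(i) *the Fisher information matrix of $\mathcal M_K$ at $\theta_0$ is finite and positive definite, and $\Lambda_n(K)=O_p(1)$*;

(ii) $\displaystyle\lim_{n\to\infty}\operatorname{Prob}\big(\Lambda_n(K+1)\ge\gamma JK\log n\big)=1.$

**REMARK.** The density depends on $\varphi_0$, $p$ and $\gamma$, but not on $n$. Note that $\gamma_pJ\ge(2-p)(d+2)/60$.

The idea is as follows. A change of order $n^{-1/2}$ in a weight vector costs little on the bulk of the data, but it can move the hyperplane of the unit across remote inputs. For each true unit we place remote *targets* on a moment curve, so that a hyperplane can touch any $J$ of them. This is the neighborliness of cyclic polytopes [Gale (1963)]. The targets are enclosed by *guards*, and to reach a target the hyperplane must cross a guard, at a large loss of likelihood. The guards are placed so that one additional unit cancels the losses of all $K$ units at once. The gain then comes from maxima of many independent variables, as in Hartigan (1985) and Fukumizu (2003).

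### 2.3. Construction of the input density.

By sign changes we assume $b_k^0>0$. The model is invariant under invertible linear maps of the input. Since the weight vectors are nonparallel, generic coordinates $x=(x_0,\dots,x_{d-1})$ satisfy the following: $a_{k,0}^0\ne0$ for all $k$, and the ratios $a^0_{k,2J}/a^0_{k,0}$ are distinct.

The condition $\gamma<\gamma_p$ means $p(1+4\gamma)<2(1-\gamma)$. We can therefore fix an integer $M\ge3$ so large that
$$p(\beta+M+1)<\alpha,\qquad\text{where }\ \alpha=2M(1-\gamma)-4,\quad \beta=4M\gamma+5. \tag{4}$$
Let $\lambda_l=M$ for $1\le l<2J$, and $\lambda_{2J}=M+1$. Let $B=2\max_{1\le k\le K}b_k^0$, and define $\sigma_k$ by $B\{1+s(\sigma_k)\}=2b_k^0$. The *levels* are the numbers $t_1<t_2<\cdots$, where $t_1\ge2$, $t_1^\beta\ge\max_k|\sigma_k|$ and $t_{\nu+1}=t_\nu^{1+1/M}$.

Let $y(z)=(z,z^2,\dots,z^{2J})$. Define an affine function $P^*(y)=1+w^*\cdot y$ on $\mathbb R^{2J}$ by
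$$P^*(y(z))=\prod_{j=1}^J(1-z/j)^2 .$$
Then $w^*_{2J}>0$. Fix a simplex $\Sigma\subset\{y_{2J}>0\}$ whose interior contains the arc $\{y(z)\mid1\le z\le J+1\}$, such that $P^*$ vanishes at no vertex. A vertex is called *negative* if $P^*<0$ there. For a level $t$, put $m_t=\lceil t^{2M\gamma+1}\rceil$ and
$$W_{t,j}=\Big\{j+\frac{\iota}{t\,m_t}\ \Big|\ \iota=1,\dots,m_t\Big\}\qquad(1\le j\le J).$$

The *cell* $(k,t)$ consists of finitely many *sites*. There is one guard for each vertex $y$ of $\Sigma$, and one target for each $y=y(z)$ with $z\in\bigcup_jW_{t,j}$. The site corresponding to $y$ is the point $x$ determined by
$$x_l=\rho\,t^{\beta+\lambda_l}y_l\quad(1\le l\le2J),\qquad x_l=0\quad(l>2J),\qquad \ell_k^0(x)=\rho\,t^\beta, \tag{5}$$
where
$$\rho=\frac{2+\sigma_kt^{-\beta}}{1-P^*(y)}\ \text{ for a negative vertex},\qquad \rho=1\ \text{ otherwise}. \tag{6}$$
The numbers $\rho$ and $y_{2J}$ lie between two positive constants.

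To generate $X$, choose a level $t$ with probability proportional to $t^{-\alpha}$, and choose $k$ uniformly. With probability $1/2$ choose a guard of the cell $(k,t)$ uniformly, and otherwise choose a target uniformly. Add $t^{-5M}U$ to the chosen site, where $U$ has a $C^\infty$ density supported in the unit ball. The observations generated from one site form its *cluster*. When we condition on the inputs, we also condition on these choices.

By the choice of coordinates, the points generated from the cell $(k,t)$ satisfy
$$ct^{\beta+M+1}-1\le|x|\le Ct^{\beta+M+1},\qquad |\ell^0_{k'}(x)|\ge ct^{\beta+M+1}-C\quad(k'\ne k). \tag{7}$$
Thus $q$ is a locally finite sum of smooth functions, and $E|X|^p<\infty$ by (4). Also $q(x)\le C(1+|x|)^C$. On the set where $q\ge(1+|x|)^{-2d-2}$ we therefore have $|\log q|\le C\log(2+|x|)$. On its complement, $q|\log q|^2\le C\sqrt q$ is integrable. Hence $E|\log q|^2<\infty$.

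Let $\theta\in\mathbb R^{D_K}$ lie in a small neighborhood of $\theta_0$, and let $x$ come from the cell $(k,t)$. By (7), $|\ell_{k'}(x)|\ge ct-C$ for all $k'\ne k$. We call $x$ *stable* if also $\ell_k(x)\ge ct-C$, with constants independent of $n$, $t$ and $\theta$. Such inequalities then hold on the whole segment from $\theta_0$ to $\theta$. The derivatives of $s$ decay exponentially, while $|x|$ is polynomial in $t$. This gives the following.

**(S)** At stable points, the $\theta$-derivatives of $\varphi$ of orders one to three are uniformly bounded on the segment from $\theta_0$ to $\theta$. For the units $k'\ne k$, this holds at every point of the cell.

### 2.4. Likelihood ratio under the constructed density.

**PROOF OF THEOREM 1(ii).** Let $\tau$ be the smallest level with $\tau^{2M}\ge n$. For large $n$,
$$\tau^{2M-2}\le n\le\tau^{2M}. \tag{8}$$
The proof has three parts.

(a) *Choice of targets.* Put $\gamma_1=\gamma+1/(4M)$, so that $m_\tau\ge n^{\gamma_1+1/(4M)}$. A target cluster $T$ at level $\tau$ has expected size at least $cn\tau^{-\alpha}/m_\tau\ge c\tau$. By Chernoff's bound, all these clusters have size at least $c\tau$ with probability tending to one. We condition on such inputs.

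Let $P_T$ be the law of the outputs in $T$ when $\varphi_0$ is replaced by $\varphi_0-\eta$. For bounded $\eta>0$, the mean of $L_T(\varphi_0-\eta)$ under $P_T$ is continuous in $\eta$ and lies between $c|T|\eta^2$ and $|T|\eta^2/2$. Its variance is at most $|T|\eta^2$. If $T$ belongs to the cell $(k,\tau)$, we can thus choose $\eta=\eta_T\in[n^{-1/2},b_k^0)$ so that the mean is $\gamma_1\log n$. Then $|T|\eta_T^2\le C\log n$.

By Chebyshev's inequality, the event
$$|L_T(\varphi_0-\eta_T)-\gamma_1\log n|\le(\log n)^{2/3} \tag{9}$$
has $P_T$-probability at least $1/2$. Since the true law has density $e^{-L_T}$ with respect to $P_T$, the true probability of (9) is at least $n^{-\gamma_1-o(1)}$. The events for different clusters are independent. Hence, with probability tending to one, for every $k$ and $j$ there is $z_{k,j}\in W_{\tau,j}$ whose cluster in the cell $(k,\tau)$ satisfies (9).

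(b) *A network with $K+1$ units.* Take any selection of points $z_{k,j}\in W_{\tau,j}$. For the cluster $T$ of $z_{k,j}$, define $u_{k,j}$ by $b_k^0\{1-s(u_{k,j})\}=\eta_T$. Then $0<u_{k,j}\le C\log n$. Let $R_k$ be the polynomial of degree less than $J$ with $z_{k,j}R_k(z_{k,j})=u_{k,j}\tau^{-\beta}$ for all $j$. The nodes are at least $1/2$ apart, so its coefficients are $O(\tau^{-\beta}\log n)$. Define $w_k\in\mathbb R^{2J}$ by
$$1+w_k\cdot y(z)=\prod_{j=1}^J(1-z/z_{k,j})^2+zR_k(z).$$
We have $w_k\to w^*$, uniformly over the selections. Put
$$\ell_k(x)=\ell_k^0(x)+\sum_{l=1}^{2J}w_{k,l}\tau^{-\lambda_l}x_l,\qquad \ell_*(x)=-\sum_{l=1}^{2J}w_l^*\tau^{-\lambda_l}x_l-2\tau^\beta,$$
and
$$\varphi=b_0^0+\sum_{k=1}^Kb_k^0s(\ell_k)+B\{1+s(\ell_*)\}\in\mathcal M_{K+1}.$$
The parameters of the first $K$ units have changed by $O(\tau^{-M})$, which is $O(n^{-1/2})$ by (8). Let $f^*$ equal $-\eta_T$ on each of the $JK$ selected clusters and zero elsewhere. We claim that
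$$|f_i-f_i^*|\le Cn^{-1/2}\qquad\text{for all }i. \tag{10}$$

At a site of the cell $(k,t)$, (5) gives
$$\ell_k=\rho t^\beta\Big\{1+\sum_lw_{k,l}(t/\tau)^{\lambda_l}y_l\Big\},\qquad \ell_*=-\rho t^\beta\sum_lw^*_l(t/\tau)^{\lambda_l}y_l-2\tau^\beta .$$
Within the cluster these values change by $O(t^{-5M})$. For large $n$ there are four cases.

1. If $t<\tau$, then $t/\tau\le\tau^{-1/(M+1)}\to0$. The points are stable and $\ell_*\le-\tau^\beta$.

2. If $t>\tau$, then $t/\tau\ge\tau^{1/M}\to\infty$. Both sums are dominated by their positive terms $l=2J$. Again the points are stable and $\ell_*\le-\tau^\beta$.

3. At a guard of level $\tau$, we have $\ell_k=\rho\tau^\beta\{P^*(y)+o(1)\}$ and $\ell_*=\rho\tau^\beta\{1-P^*(y)\}-2\tau^\beta$. If $P^*(y)>0$, the points are stable and $\ell_*\le-\tau^\beta$. If $P^*(y)<0$, the output of unit $k$ decreases by $2b_k^0$, up to an exponentially small error. In this case (6) gives $\ell_*=\sigma_k$, so the additional unit restores $2b_k^0$.

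4. At a target of level $\tau$, we have $P^*(y)\ge0$, so $\ell_*\le-\tau^\beta$. If the target is selected, then $\ell_k=u_{k,j}$, and the output of unit $k$ decreases by $\eta_T$, up to an exponentially small error. Otherwise
$$\ell_k\ge c\tau^\beta(\tau m_\tau)^{-2}-C\log n\ge c\tau,$$
and the points are stable.

Where $\ell_*\le-\tau^\beta$, the term $B\{1+s(\ell_*)\}$ is exponentially small in $\tau$. Together with (S), this proves (10).

(c) *Evaluation of the likelihood.* Put $e=f-f^*$. Then $\|e\|\le C$ and $\|f^*\|^2\le C\log n$. By (2),
$$L_n(\varphi)\ge\sum_{T\text{ selected}}L_T(\varphi_0-\eta_T)+\langle\xi,e\rangle-\|f^*\|\,\|e\|-\tfrac12\|e\|^2 .$$
There are at most $n^C$ selections, and for each of them $e$ is determined by the inputs. The sub-Gaussian bound therefore gives $\max|\langle\xi,e\rangle|=O_p(\sqrt{\log n})$. For the selection found in (a), we obtain $L_n(\varphi)\ge\{\gamma_1JK-o_p(1)\}\log n$. Since $\gamma_1>\gamma$, the assertion follows. $\square$

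**PROOF OF THEOREM 1(i).** All points are stable for $\theta=\theta_0$, so the Fisher information is finite. The partial derivatives of $\varphi$ at $\theta_0$ are analytic and linearly independent [Fukumizu (1996); see also the proof of Lemma 3]. Hence the matrix is positive definite.

By (L), it suffices to bound $L_n$ for $|\theta-\theta_0|\le C\varepsilon_n$. By (5), a site of the cell $(k,t)$ has the form $x^{(k)}+\rho t^\beta v(y)$. Here $x^{(k)}$ is a fixed zero of $\ell_k^0$, and $v$ is affine with $a_k^0\cdot v(y)=1$, with $v(0)$ bounded and with slope $O(t^{M+1})$. At this site,
$$\ell_k=\rho t^\beta P(y)+O(\varepsilon_n),\qquad P(y)=1+(a_k-a_k^0)\cdot v(y). \tag{11}$$
The affine function $P$ has $P(0)=1+O(\varepsilon_n)$ and slope $O(\varepsilon_nt^{M+1})$.

If $t\le n^{1/(2M+3)}$, the slope tends to zero, and all points of the cell are stable. With probability tending to one, no observation has a level above $n^{2/\alpha}$. Call the cells between these two bounds *high*. Since $\log t_\nu$ grows geometrically, their number is bounded. A high cell is *broken* by $\theta$ if $P<0$ at some vertex of $\Sigma$.

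(a) *Broken cells.* Let $S$ be the set of observations in a high cell, suppose $N=|S|\ge1$, and let $N'$ be the smallest size of its guard clusters. Given $N$, each of these sizes is binomial with success probability $\kappa=1/(4J+2)$. For such a variable $Z$, we have $(\kappa N/2-Z)_+\le2(Z-\kappa N)^2/(\kappa N)$, and the right side has mean at most 2. Thus $N'\ge\kappa N/2-O_p(1)$.

If the cell is broken, then on some guard cluster $s(\ell_k)\le o(1)$, while $s(\ell_k^0)=1-o(1)$. By (S), the other terms of $\varphi$ change by $O(\varepsilon_n)$. Hence $h_S\ge cN'$. From (3), uniformly over all $\theta$ that break the cell,
$$L_S\le4D_K\log N-cN+O_p(1)\le O_p(1). \tag{12}$$

(b) *The other observations.* The arc lies in the interior of $\Sigma$, so there is $\zeta>0$ such that $(1+\zeta)y\in\Sigma$ for every $y$ on it. In an unbroken high cell, $P\ge0$ on $\Sigma$. Therefore, on the arc,
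$$P(y)=\frac{\zeta P(0)+P((1+\zeta)y)}{1+\zeta}\ge c,$$
and the points of all target clusters are stable. On a guard cluster of a high cell, $f$ is constant up to $O(t^{-5M})=O(n^{-3/2})$.

Let $S'$ be the set of observations outside the broken cells. Let $V\subset\mathbb R^{S'}$ be spanned by the indicators of the high guard clusters in $S'$, and by the first and second $\theta$-derivatives of $\varphi$ at $\theta_0$ restricted to the rest of $S'$. Its dimension is bounded. By (S) and Taylor's formula, there is $g\in V$ with $|f_i-g_i|\le C\varepsilon_n^3$ on $S'$. Since $f$ is bounded and $n\varepsilon_n^3\to0$, (2) gives
$$L_{S'}\le\langle\xi,g\rangle-c\|g\|^2+o_p(1)\le C\|\Pi_V\xi\|^2+o_p(1),$$
where $\Pi_V$ is the orthogonal projection. Given the inputs, there are boundedly many possibilities for $S'$, and $E\|\Pi_V\xi\|^2\le\dim V$ for each of them. Combining this with (12) proves $\Lambda_n(K)=O_p(1)$. $\square$

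In the network used for (ii), the only unbounded parameter is the threshold of the additional unit. Note also that this unit is needed only at the guards. If the guards are removed from $q$, the same proof gives the lower bound in (ii) for $\Lambda_n(K)$ itself, although the Fisher information remains finite and nonsingular.

## 3. Upper bound and selection of the number of hidden units.

The next theorem shows that the condition $p<2$ in Theorem 1 cannot be relaxed, and that no such example exists for scalar input.

**THEOREM 2.** *Let $\varphi_0$ be nondegenerate with $K$ units, and let $H>K$. If the input density satisfies $E|X|^p<\infty$, where $0<p\le2$, then*
$$\lim_{n\to\infty}\operatorname{Prob}\Big(\Lambda_n(H)\le(d+2)\{20(H-K)+4(2-p)K\}\log n\Big)=1. \tag{13}$$
*If $d=1$, then* (13) *holds with $p=2$ for every input density.*

**REMARK.** For $d\ge3$, $H=K+1$ and $(2-p)K\ge1$, the coefficient in (13) is at most $24(2-p)(d+2)K$. Theorem 1 is thus optimal up to a universal factor, jointly in $d$, $K$ and $p$. For $d=1$, nondegenerate $\varphi_0$ and our two noise models, the constant $\delta$ in Corollary 1 of Fukumizu (2003) cannot exceed $60(H-K)$.

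Let $\hat H$ maximize $\Lambda_n(H)-\pi(H)\log n$ over $0\le H\le\bar H$. This is the usual penalized likelihood estimator. Call $\pi$ *$p$-consistent* if $\operatorname{Prob}(\hat H=K)\to1$ for every nondegenerate $\varphi_0$, every fixed $\bar H\ge K$ and every input density with finite $p$th moment.

**COROLLARY 1.** (i) *If $d\ge3$, $0<p<2$ and $\pi$ is $p$-consistent, then*
$$\pi(H+1)-\pi(H)\ge\gamma_pJH\qquad\text{for all }H\ge1.$$

(ii) *For any $d$ and $0<p\le2$, the penalty $\pi$ is $p$-consistent if*
$$\pi(H+1)-\pi(H)>(d+2)\{20+4(2-p)H\}\qquad\text{for all }H\ge0.$$

For $d\ge3$ and $p<2$, the minimal order of $\pi(H)$ as $H\to\infty$ is therefore $(2-p)dH^2$. Under finite variance, a linear penalty suffices. BIC has $\pi(H)=D_H/2$. For $d=3$ it fails with $K=16$ for a density with finite mean, and with $K=3$ for a density with finite $p$th moment if $p<1/13$.

**PROOF OF THEOREM 2.** Put $\nu=H-K$. If $p\le1$ or $\nu\ge K$, then $4D_H$ is less than the coefficient in (13), and (3) suffices. Assume $1<p\le2$ and $\nu<K$.

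By (L), we need only consider $\varphi=g_\vartheta+\varphi'$ with $\varphi'\in\mathcal M_{2\nu}$. Here $g_\vartheta$ is a sum of $K-\nu$ units, and its parameter $\vartheta$ lies within $C\varepsilon_n$ of the parameter of some $K-\nu$ true units. Cover these finitely many balls by a grid of mesh $n^{-1/p}$ with
$$G_n\le C(\varepsilon_nn^{1/p})^{(d+2)K}$$
points. Let $\vartheta'$ be a grid point nearest to $\vartheta$, and put $u=g_\vartheta-g_{\vartheta'}$. Since $|u(x)|\le C\min\{1,n^{-1/p}(1+|x|)\}$, we have uniformly
$$\|u\|^2\le\frac Cn\sum_{i=1}^n(1+|X_i|)^p=O_p(1).$$
Rounding $\vartheta$ to a grid of mesh $n^{-2}$, with $\vartheta'$ fixed, changes $\langle\xi,u\rangle$ by at most $Cn^{-2}\sum_i|\xi_i|(1+|X_i|)=o_p(1)$. Only polynomially many pairs remain, so $\sup|\langle\xi,u\rangle|=O_p(\sqrt{\log n})$.

By (2), $L_n$ is concave in the function $\varphi$, and $-L_n(\varphi_0-u)\le\langle\xi,u\rangle+\|u\|^2/2$. Concavity at the midpoint of $\varphi$ and $\varphi_0-u$ gives
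$$L_n(\varphi)\le2L_n\Big(\frac{g_{\vartheta'}+\varphi_0}2+\frac{\varphi'}2\Big)+O_p(\sqrt{\log n}).$$
Apply Lemma 1 to $\mathcal M_{2\nu}$ with $g=(g_{\vartheta'}+\varphi_0)/2$, and sum over the $G_n$ grid points. By Markov's inequality,
$$\Lambda_n(H)\le8D_{2\nu}\log n+4\log G_n+O_p(\sqrt{\log n}).$$
Now $8D_{2\nu}<20(d+2)\nu$ and $4(1/p-1/2)\le2(2-p)$, which proves (13).

If $d=1$, then $|x|s'(ax+c)$ is bounded uniformly in $x$ for $(a,c)$ near $(a_k^0,c_k^0)$. The factor $1+|x|$ can then be omitted above, and the argument works with $p=2$ for any input density. $\square$

**PROOF OF COROLLARY 1.** Suppose $\pi(K+1)-\pi(K)<\gamma_pJK$. Choose $\gamma\in(0,\gamma_p)$ such that $\gamma JK$ still exceeds this difference. Under the density of Theorem 1, the criterion prefers $K+1$ to $K$ with probability tending to one. This proves (i).

Under the condition in (ii), $\pi(H)-\pi(K)$ exceeds the coefficient in (13) for every $H>K$. Since $\Lambda_n(K)\ge0$, the probability of overestimation tends to zero. For $H<K$, Lemma 3 and (3) give $\Lambda_n(H)\le4D_H\log n-2c_0(\log n)^{3/2}+O_p(1)$, which excludes underestimation. $\square$

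## 4. Conclusion.

For nondegenerate tanh networks with Gaussian or logistic noise, the LR is at most a constant times $d(H-K)\log n$ when the input has finite variance or is scalar. In dimension three or more, no moment of order less than two is enough for such a bound. One redundant unit can raise the LR from $O_p(1)$ to the order of the total number of parameters times $\log n$, and this forces a quadratic penalty. The exact constants are not determined here, and the question of a corresponding lower bound for $d=2$ is left open.

## APPENDIX

**Lemmas used for the proofs of Theorems 1 and 2.** We use the following published result. The real field with exponentiation is o-minimal [Wilkie (1996)]. In an o-minimal structure, a definable family of sets with $D$ real parameters cuts out $O(N^D)$ subsets of any $N$ points [Aschenbrenner, Dolich, Haskell, Macpherson and Starchenko (2016), Theorem 1.1, where the earlier sources are given]. This applies to the sets $\{(x,v)\mid\varphi(x;\theta)>v\}$ with $D=D_H$.

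The first lemma combines this count with the standard bracketing of Hellinger affinities [see Wong and Shen (1995)]. It implies (3) by Markov's inequality.

**LEMMA 1.** *There are $c_0,C>0$, depending only on $d$, $H$, $\sup|\varphi_0|$ and the noise model, such that for any fixed inputs, any set $S$ of size $N\ge1$ and any function $g$,*
$$E\sup_{\varphi\in\mathcal M_H}\exp\{\tfrac12L_S(g+\varphi)+c_0h_S(g+\varphi)\}\le CN^{2D_H}.$$

**PROOF.** For an interval $I$ and $|u_0|\le\sup|\varphi_0|$, put
$$A(I)=\int\sup_{u\in I}\sqrt{r(y|u)r(y|u_0)}\,dy,$$
where the integral is a sum in the logistic case. As $R\to\infty$, $A((R,\infty))$ tends to 0 in the Gaussian case and to $\sqrt{r(1|u_0)}$ in the logistic case, uniformly in $u_0$. The left tail is similar. Fix $R$ so that $A\le1-c$ for both tails.

For $I\subset[-R,R]$ and any $u\in I$, we have
$$\sup_{v\in I}\sqrt{r(y|v)}\le\sqrt{r(y|u)}+\int_I\big|\partial_v\sqrt{r(y|v)}\big|\,dv .$$
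The Fisher information of $r$ is at most 1, and the affinity between $r(\cdot|u)$ and $r(\cdot|u_0)$ is at most $1-c\min\{1,(u-u_0)^2\}$. The Cauchy–Schwarz inequality thus gives, for some $c_0>0$,
$$A(I)\exp\Big\{c_0\sup_{u\in I}\min\{1,(u-u_0)^2\}\Big\}\le e^{|I|/2}. \tag{14}$$
After decreasing $c_0$, the left side is at most 1 for the two tails.

Partition $\mathbb R$ into the tails and $O(N)$ right-closed intervals of length at most $1/N$. The list of intervals containing the values $(g+\varphi)(X_i)$, $i\in S$, is determined by $O(N^2)$ comparisons of the form $\varphi(X_i)>v$. Hence at most $CN^{2D_H}$ lists occur. For each list, by independence and (14), the supremum over the corresponding functions has expectation at most $e^{1/2}$. Summing over the lists completes the proof. $\square$

The next two lemmas identify units through the complex poles of $\tanh$, as in Fukumizu (1996). The closest earlier result is due to Bioli, Gonnella, Marcati and Pichi (2026). They show, also using exponential sums, that the parameters remain bounded when networks converge in $L^p$ to an irreducible network of the same size. Here we need redundant units and a rate.

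**LEMMA 2.** *Let $\psi_n\in\mathcal M_N$ have affine functions $\ell_{j,n}$, each of which either converges or has coefficient norm tending to infinity. Suppose that $\psi_n\to g$ pointwise on a set $E$ of positive Lebesgue measure, where $g$ is meromorphic on $\mathbb C^d$ and analytic near $\mathbb R^d$. Let $\ell$ be a nonconstant real affine function. If $g$ has a pole along $\{\ell=v\sqrt{-1}\}$ for some real $v$, then some $\ell_{j,n}$ converges to a nonzero multiple of $\ell$.*

**PROOF.** Pass to a subsequence along which each divergent $\ell_{j,n}$, divided by its coefficient norm, converges. Take a density point $x_*$ of $E$ at which none of these limits vanishes. After sign changes, all divergent $\ell_{j,n}$ tend to $-\infty$ near $x_*$. The function
$$F_n=\psi_n\prod_{j=1}^N(1+e^{2\ell_{j,n}})$$
is a linear combination of $2^N$ exponentials of affine functions. On $E$ near $x_*$, it converges to $F=g\prod_j(1+e^{2\ell_j})$, where the product is over the limits $\ell_j$ of the convergent sequences.

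The matrix $(F_n(x_*+y_\mu+z_\nu))_{0\le\mu,\nu\le2^N}$ has rank at most $2^N$, so it is singular. Since $x_*$ is a density point, all its arguments lie in $E$ for a set of small $(y_\mu,z_\nu)_{\mu,\nu}$ of positive measure. The corresponding determinant for $F$ vanishes on this set, and hence everywhere by analyticity. The translates of $F$ therefore span a finite-dimensional space. This space is closed under differentiation, so a basis satisfies a linear system of differential equations with constant coefficients in each variable. It follows that $F$ is entire.

Consequently, some factor $1+e^{2\ell_j}$ vanishes on $\{\ell=v\sqrt{-1}\}$, and $\ell_j$ equals a nonzero purely imaginary constant there. As $\ell_j$ and $\ell$ have real coefficients, $\ell_j$ is a nonzero real multiple of $\ell$. $\square$

**LEMMA 3.** *Let $\varphi_0$ be nondegenerate. Almost surely, the following holds for all large $n$. If $\varphi\in\mathcal M_H$ satisfies $h_n(\varphi)\le(\log n)^{3/2}$, then $H\ge K$, and after permutation and sign changes at least $2K-H$ units have parameters within $\varepsilon_n$ of those of different true units. If $H=K$, then also $|\theta-\theta_0|\le C\varepsilon_n$.*

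**PROOF.** The sets $\{|\varphi-\varphi_0|>v\}$ form a Vapnik–Chervonenkis class. Fix an input sequence for which the uniform law of large numbers holds on this class. Suppose that the first assertion fails for functions $\varphi_n$ along a subsequence.

For each $\eta>0$, the number of inputs with $|\varphi_n-\varphi_0|>\eta\varepsilon_n$ is eventually at most $(\log n)^{3/2}/(\eta\varepsilon_n)^2=o(n)$. Thus $(\varphi_n-\varphi_0)/\varepsilon_n\to0$ in probability under $q$. Passing to a subsequence, we may assume that
$$(\varphi_n-\varphi_0)/\varepsilon_n\to0\qquad\text{a.e. on }\{q>0\}, \tag{15}$$
and that the affine functions of $\varphi_n$ converge or diverge as in Lemma 2.

The poles of $s(\ell_k^0)$ lie on hyperplanes $\{\ell_k^0=v\sqrt{-1}\}$ with $v$ real. By nondegeneracy, no hyperplane of this form belongs to two different $k$. Lemma 2 with $g=\varphi_0$ shows that, for each $k$, some affine function of $\varphi_n$ converges to a nonzero multiple of $\ell_k^0$. Hence $H\ge K$. Let $I$ be the set of $k$ for which there is exactly one such function. Then $|I|+2(K-|I|)\le H$, so $|I|\ge2K-H$.

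For $k\in I$, label this unit by $k$, and choose its sign so that $\ell_{k,n}\to\kappa_k\ell_k^0$ with $\kappa_k>0$. Let $\delta_{k,n}$ be the distance between its parameter $(a,b,c)$ and the true one, and let $\delta_n=\max_{k\in I}\delta_{k,n}$. Since the assertion fails, $I$ is nonempty and $\delta_n>\varepsilon_n$. Put
$$g_{k,n}=b_{k,n}s(\ell_{k,n})-b_k^0s(\ell_k^0).$$
Along a further subsequence, either $\delta_{k,n}=0$ for all $n$, or $g_{k,n}/\delta_{k,n}$ converges pointwise in one of the following ways.

1. If $\delta_{k,n}\to0$, the limit is $b's(\ell_k^0)+b_k^0\ell's'(\ell_k^0)$, where $\ell'$ is real affine and $(b',\ell')\ne0$. A nonzero real affine function cannot vanish identically on $\{\ell_k^0=\pi\sqrt{-1}/2\}$. The limit therefore has a double pole there if $\ell'\ne0$, and a simple pole otherwise.

2. If $\delta_{k,n}$ has a finite positive limit, the limit function is a nonzero multiple of $bs(\kappa_k\ell_k^0)-b_k^0s(\ell_k^0)$, with $(b,\kappa_k)\ne(b_k^0,1)$. If $b=0$ or $\kappa_k=1$, this is a nonzero multiple of $s(\ell_k^0)$. Otherwise the first pole of the steeper term is not cancelled.

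3. If $\delta_{k,n}\to\infty$, the limit is $\pm s(\kappa_k\ell_k^0)$.

In each case the limit has a pole, and all its poles lie on hyperplanes $\{\ell_k^0=v\sqrt{-1}\}$. We may assume that the ratios $\delta_{k,n}/\delta_n$ converge, and that one of them, with index $k_*$, equals 1. Then $\sum_{k\in I}g_{k,n}/\delta_n$ converges to a function $g$ with a pole along some $\{\ell_{k_*}^0=v\sqrt{-1}\}$. By (15),
$$\frac1{\delta_n}\Big(\varphi_n-\varphi_0-\sum_{k\in I}g_{k,n}\Big)\to-g\qquad\text{a.e. on }\{q>0\}.$$
The left side is a network made of the units of $\varphi_n$ and $\varphi_0$ that are not indexed by $I$. None of its affine functions converges to a nonzero multiple of $\ell^0_{k_*}$. This contradicts Lemma 2.

Finally, let $H=K$. On a fixed ball of positive probability, $\varphi-\varphi_0=b_0-b_0^0+O(\varepsilon_n)$. This ball eventually contains at least $cn$ inputs, so the bound on $h_n$ gives $|b_0-b_0^0|\le C\varepsilon_n$. $\square$
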